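# Flattening Hierarchies of Reward Machines in One Step

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchy of reward machines (HRM) is a collection of finite-state machines that call one another without recursion. Furelos-Blanco et al. (2023) proved that every HRM has an equivalent flat HRM by normalizing and inlining its machines one level at a time. We give a *two-paragraph proof*: an HRM reaches finitely many hierarchy states, and its transition table on them is already a flat HRM. We also show in a few lines that their *exponential* size bound holds for every flat equivalent. Finally, by discarding the unused parts of the hierarchy states, we determine the *exact* worst-case number of states needed for flattening.

## 1. Introduction

Chomsky (1959) showed that context-free grammars without self-embedding generate only regular languages: hierarchy alone adds no expressive power to finite-state machines. The same phenomenon appears in reinforcement learning. Reward machines (RMs; Toro Icarte et al., 2018) describe tasks by automata over high-level events, and hierarchies of RMs (HRMs; Furelos-Blanco et al., 2023) let these automata act as subroutines of one another. The main theorem on HRMs says that the subroutines can always be eliminated.

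The original proof eliminates them level by level. The guard of a call is checked only on entry, so each called machine is first given a duplicate initial state, and this change is proved correct by comparing runs. The machine is then copied into its caller using four kinds of rewritten edges, and a second comparison of runs goes through the cases.

Our *contributions* are the following:

1. A *direct* proof of the flattening theorem in full generality (Theorem 1, Appendix A.1). It needs no normal form, inlining or level-by-level induction. It needs no simulation relation either, since the state of the flat machine *is* the state of the hierarchy.
2. A short proof that the exponential growth is *unavoidable*, whichever flat equivalent is chosen (Theorem 2, Appendix A.2).
3. The *exact* worst-case number of flat states (Theorem 3, Appendix A.3). The first two proofs do not use this refinement.

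The principle behind the first proof, that a bounded stack is finite memory, is classical, and we credit it in Section 4. The proofs use only the definitions in Section 2.

## 2. Background

We recall the formalism of Furelos-Blanco et al. (2023). Let $\mathcal P$ be a finite set of propositions. A *label* is a subset $\mathcal L\subseteq\mathcal P$, read as a truth assignment, and a *trace* is a non-empty finite sequence of labels. A formula in disjunctive normal form (DNF) is a set of disjuncts, each a set of literals, so the set $\mathrm{DNF}_{\mathcal P}$ of these formulas is finite. We write $\varphi(\mathcal L)$ for the disjuncts of $\varphi$ that $\mathcal L$ satisfies.

**Hierarchies.** An *HRM* $H=\langle\mathcal M,M_r,\mathcal P\rangle$ has a finite set $\mathcal M$ of RMs, including a *leaf* $M_\top$ and a *root* $M_r\ne M_\top$. Each RM $M_i$ has:

- a finite set of states $\mathcal U_i$ with an initial state $u_i^0$;
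- disjoint sets $\mathcal U_i^A,\mathcal U_i^R\subseteq\mathcal U_i$ of accepting and rejecting states, jointly called *terminal*;
- a function $\varphi_i:\mathcal U_i\times\mathcal U_i\times\mathcal M\to\mathrm{DNF}_{\mathcal P}$.

A triple $(u,v,M_j)$ with $\varphi_i(u,v,M_j)\ne\bot$ is an *edge* from $u$ to $v$ (possibly $u=v$) that *calls* $M_j$, and the formula is its *context*. No edge starts at a terminal state. The leaf has one state, which is accepting. The calling relation is acyclic, so *heights* can be defined by $h_\top=0$ and $h_i=1+\max\{h_j: M_i\text{ calls }M_j\}$, with $\max\emptyset=0$.

RMs also carry reward functions, on which nothing below depends. The RMs we build pay the usual reward of 1 for entering an accepting state and 0 otherwise.

**Traversals.** A *hierarchy state* $x=\langle M_i,u,\Phi,\Gamma\rangle$ consists of a current RM, a current state $u\in\mathcal U_i$, an accumulated context $\Phi\in\mathrm{DNF}_{\mathcal P}$ and a stack $\Gamma$ of pending calls. *Exit conditions* are given by $\xi_{\top,u,\Phi}=\Phi$ and, for $i\ne\top$,

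$$\xi_{i,u,\Phi}=\bigvee_{\text{edges }(u,v,M_j)\text{ of }M_i}\xi_{j,\,u_j^0,\,\mathrm{DNF}(\Phi\wedge\varphi_i(u,v,M_j))}.$$

The result $\delta_H(x,\mathcal L)$ of reading $\mathcal L$ in $x$ is defined by three rules, where $\oplus$ pushes an item onto a stack.

1. *Return.* If $u\in\mathcal U_i^A$ and $\Gamma=\Gamma'\oplus\langle\cdot,v,M_j,M_i,\cdot,\cdot\rangle$, the result is $\delta_H(\langle M_j,v,\top,\Gamma'\rangle,\bot)$. Here $\bot$ is a dummy label that satisfies no formula.
2. *Call.* If an edge $(u,v,M_j)$ has $\mathcal L\models\xi_{j,u_j^0,\Phi'}$, where $\phi=\varphi_i(u,v,M_j)(\mathcal L)$ and $\Phi'=\mathrm{DNF}(\Phi\wedge\phi)$, the result is
$$\delta_H\big(\langle M_j,u_j^0,\Phi',\Gamma\oplus\langle u,v,M_i,M_j,\phi,\Phi\rangle\rangle,\mathcal L\big).$$
The new stack item has *caller* $M_i$ and *return state* $v$.
3. *Stay.* Otherwise, the result is $x$.

HRMs are required to be *deterministic*: at most one edge qualifies in the second rule. The recursion ends because calls lower the height, returns shorten the stack, and no call follows a return.

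Traces are read label by label from $x_0=\langle M_r,u_r^0,\top,[\,]\rangle$. A hierarchy state is *accepting* if it is $\langle M_r,u,\top,[\,]\rangle$ with $u\in\mathcal U_r^A$, and *rejecting* if its current state is rejecting. In both cases it is *terminal*. A trace is accepted (rejected) if it leads to an accepting (rejecting) hierarchy state. Two HRMs are *equivalent* if they accept the same traces and reject the same traces.

**Flat HRMs.** An HRM is *flat* if its root has height 1. In that case, reading $\mathcal L$ in $\langle M_r,u,\top,[\,]\rangle$ leads, by one call and one return, to $\langle M_r,v,\top,[\,]\rangle$ if $\mathcal L\models\varphi_r(u,v,M_\top)$. Nothing changes if there is no such $v$. A flat HRM thus runs as an ordinary automaton on the states of its root. We leave the leaf out when counting states.

## 3. Flattening of HRMs

The function $\delta_H$ already resolves every context, call and return that a label triggers. To flatten $H$, we tabulate $\delta_H$ on the reachable hierarchy states.

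*Example 1.* Furelos-Blanco et al. (2023, Appendix A.2.1) motivate their duplicate initial states with the following HRM. The root has one edge, which calls $M_1$ with context $\neg c$ and leads to an accepting state. The edges of $M_1$ all call the leaf:

$$u_1^0\xrightarrow{\,a\,}u_1^1,\qquad u_1^1\xrightarrow{\,b\,}u_1^0,\qquad u_1^1\xrightarrow{\,c\wedge\neg b\,}u_1^A.$$

Naive inlining identifies $u_r^0$ with $u_1^0$, and so wrongly tests $\neg c$ whenever $u_1^0$ is revisited. Tabulating gives four states: $x_0$, $\langle M_1,u_1^1,\top,[\gamma]\rangle$, $\langle M_1,u_1^0,\top,[\gamma]\rangle$ and the accepting one, where $\gamma$ records the call. The first is left on $a\wedge\neg c$ and the third on $a$, so the required duplicate appears by itself.

Appendix A.1 shows that this works for all HRMs.

**Theorem 1** (Furelos-Blanco et al., 2023). *Every HRM has an equivalent flat HRM.*

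The same authors show that flattening can be exponential in the height of the root. They count the output of their algorithm on a family of HRMs, and observe that it has no paths to merge. Appendix A.2 treats the same family by a pigeonhole argument that applies to all flat equivalents.

**Theorem 2.** *For each $h\ge1$ there is an HRM with root height $h$, $3h$ states and $2h$ edges whose flat equivalents all have at least $2^h+1$ states and $2^h$ edges.*

Hierarchy states record more than the rest of a run depends on. Keeping only the states that remain to be resumed gives a bound that is independent of the numbers of edges and propositions (Appendix A.3).

**Theorem 3.** *Let $H$ have root height $h$, and let $n_k$ be the total number of non-terminal states in its RMs of height $k$. Then $H$ has a flat equivalent with at most*

$$N=(n_h+2)\prod_{k=1}^{h-1}(n_k+1)$$

*states. For all $n_1,\dots,n_h\ge1$, some HRM with these parameters has no flat equivalent with fewer states.*

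## 4. Related Work

**RMs with Stacks.** The only earlier proof of Theorem 1 that we know is that of Furelos-Blanco et al. (2023). The formalism and the HRMs in Example 1 and Theorem 2 are theirs. Their construction copies a machine once per calling edge, so their state count grows with the number of edges, unlike the bound in Theorem 3. Varricchione et al. (2025) equip RMs with an unbounded stack, which goes beyond regular languages, and count stack contents to bound the size of policies.

**Hierarchical and Pushdown Automata.** Flattening and its exponential cost are well known for hierarchical state machines (Alur & Yannakakis, 1998; Alur et al., 1999). The closest precedent for our first proof is the standard conversion of a pushdown automaton of constant height into a finite automaton, which moves the stack into the finite control (see Geffert et al., 2010). We claim no novelty for that idea. Invoking the conversion would require encoding an HRM as a pushdown automaton, verifying the encoding and removing silent moves. Applying the idea directly to $\delta_H$ avoids all three steps.

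Repeated doubling is a standard source of exponential gaps. Pighizzini (2009) uses it for unary pushdown automata, and also counts stack histories by exploiting an order on their entries, much as we use heights in Theorem 3. Our lower bounds use the method of distinguishing continuations (Nerode, 1958). Erasing accepting return states in Appendix A.3 is the familiar elimination of tail calls.

## 5. Conclusions and Future Work

The flattening theorem rests on two facts: finitely many hierarchy states are reachable, and the terminal ones are never left. Contexts and exit conditions, which make inlining delicate, need not be analyzed.

Two questions about size remain. Our construction lists labels one by one in its formulas, and we have not tried to keep these formulas short. Also, the HRMs attaining the bound of Theorem 3 use one proposition per state, and we have not determined the exact bound for a fixed proposition set.

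## A. Flattening Details

### A.1. Proof of Theorem 1

**Theorem 1.** *Every HRM has an equivalent flat HRM.*

*Proof.* Given an HRM $H$, let $Q$ be the set of hierarchy states reached from $x_0$ by reading zero or more labels. At any point of a run, list the callers on the stack from bottom to top, followed by the current RM. The list starts as $(M_r)$, a call appends an RM of smaller height, and a return deletes the last entry. Heights therefore strictly decrease along the list, so the stack has at most $h_r$ items. There are finitely many RMs, states and formulas, so $Q$ is finite.

Let $\bar M$ have state set $Q$ and initial state $x_0$, with the accepting and rejecting members of $Q$ as its accepting and rejecting states. For $x,y\in Q$ with $x$ non-terminal, put

$$\bar\varphi(x,y,M_\top)=\bigvee_{\mathcal L\subseteq\mathcal P\,:\ \delta_H(x,\mathcal L)=y}\Big(\bigwedge_{p\in\mathcal L}p\ \wedge\bigwedge_{p\in\mathcal P\setminus\mathcal L}\neg p\Big),\tag{1}$$

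and let all other values of $\bar\varphi$ be $\bot$. The bracketed conjunction is satisfied by $\mathcal L$ alone. Hence $\langle\{\bar M,M_\top\},\bar M,\mathcal P\rangle$ is a deterministic flat HRM that, on reading $\mathcal L$, moves from a non-terminal $x$ to $\delta_H(x,\mathcal L)$. At a terminal $x$ it stays put, and so does $H$: there is no call because the current state has no edges, and no return because that state is rejecting or the stack is empty. Thus, after every trace, the state of $\bar M$ equals the hierarchy state of $H$, and the two accept and reject the same traces. ∎

*Remark.* The result does not depend on the two conventions we fixed in Section 2.

- If formulas are treated as strings instead of sets, $Q$ is still finite. With $d$ items on the stack, the accumulated context arises from $\top$ by at most $d\le h_r$ operations $\Phi\mapsto\mathrm{DNF}(\Phi\wedge\phi)$, since a call adds one operation and a return resets the context. Each $\phi$ is one of the finitely many formulas $\varphi_i(u,v,M_j)(\mathcal L)$, and the stack stores only such $\phi$ and earlier accumulated contexts.
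- The convention $\max\emptyset=0$ matters for $\bar M$ only if $x_0$ is terminal. One can instead add an unreachable state with a loop calling the leaf.

### A.2. Proof of Theorem 2

*Proof.* For $1\le i\le h$, let $M_i$ be the path $u_i^0\to u_i^1\to u_i^A$, with $u_i^A$ accepting. The edges of $M_1$ call the leaf with contexts $a$ and $b$. For $i>1$, both edges call $M_{i-1}$ with context $\top$. The root is $M_h$.

Feed this HRM copies of the label $\{a,b\}$, which satisfies every context. Completing $M_1$ takes two labels, and completing $M_i$ takes twice as many as completing $M_{i-1}$. So $t$ copies are accepted exactly when $t\ge n$, where $n=2^h$.

Let $q_t$ be the state of an equivalent flat HRM after $t$ copies. If $q_s=q_t$ with $0\le s<t\le n$, reading $n-1-s$ more copies gives $q_{n-1}=q_{n-1+t-s}$. This is impossible, since the latter state is accepting and the former is not. Hence $q_0,\dots,q_n$ are distinct, and so are the $n$ edges joining them. ∎

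### A.3. Proof of Theorem 3

Take the sets $\mathcal U_i$ to be disjoint, and give each state the height of its RM. For a hierarchy state $x$, let $w(x)$ be the word formed by its current state followed by the return states on its stack, from top to bottom.

For a word $w$ of states, obtain $\rho(w)$ by deleting the accepting states and then replacing the first rejecting state, if any, and everything after it by a single symbol $\mathsf R$. Counting $\mathsf R$ as rejecting, we have $\rho(ww')=\rho(w\,\rho(w'))$. We call $\rho(w(x))$ the *agenda* of $x$.

**Evolution of Agendas.** Say that $\mathcal L$ *enables* an edge $(u,v,M_j)$ if it satisfies the edge's context and, unless $M_j$ is the leaf, enables an edge from $u_j^0$. Induction on $h_j$ in the definition of $\xi$ gives

$$\mathcal L\models\xi_{j,u_j^0,\Phi}\iff\mathcal L\models\Phi\ \text{ and }\ \big(M_j=M_\top\text{ or }\mathcal L\text{ enables an edge from }u_j^0\big).$$

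So whenever $\mathcal L$ satisfies the accumulated context, the call rule applies precisely to the enabled edge, if there is one, and $\mathcal L$ satisfies the new accumulated context too.

Let $Q$ be as in Appendix A.1. No return applies at any $x\in Q$, since $x$ is either $x_0$ or a point where the recursion stopped. Suppose $x$ has accumulated context $\top$ and current state $u$. If $\mathcal L$ enables no edge from $u$, nothing changes. Otherwise $\delta_H$ follows a chain of enabled edges, determined by $u$ and $\mathcal L$, down to the leaf, and then returns at least once. By induction on the number of labels read, every $x\in Q$ has accumulated context $\top$.

There are now three possibilities for the current state $u$ of $x\in Q$.

- If $u$ is accepting, the stack is empty, so $x$ is accepting and its agenda is empty.
- If $u$ is rejecting, then $x$ is rejecting and its agenda is $\mathsf R$.
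- Otherwise $x$ is non-terminal and its agenda has the form $u\alpha$.

In the last case, suppose $\mathcal L$ enables an edge from $u$, and let $v_1,\dots,v_m$ be the targets of the edges in the chain. The calls replace the first letter of $w(x)$ by $u_\top^0v_m\cdots v_1$, and the returns delete only accepting letters. The agenda therefore changes by

$$u\alpha\ \longmapsto\ \rho(v_m\cdots v_1\alpha).\tag{2}$$

**Upper Bound.** We have shown that the agenda of $x\in Q$ determines whether $x$ is accepting or rejecting and, together with $\mathcal L$, determines the next agenda. Construction (1), with agendas in place of hierarchy states, thus gives an equivalent flat HRM.

By Appendix A.1, heights strictly increase along $w(x)$, and its last letter has height $h$. An agenda therefore contains at most one non-terminal state of each height $1,\dots,h$, in increasing order. It contains none of height $h$ if it ends in $\mathsf R$. The number of agendas is at most

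$$\prod_{k=1}^{h}(n_k+1)+\prod_{k=1}^{h-1}(n_k+1)=N.$$

**Lower Bound.** Write $M_0=M_\top$. For $1\le k\le h$, let $M_k$ have $n_k$ non-terminal states, including $u_k^0$, and one accepting state $u_k^A$. The root $M_h$ also has one rejecting state. Use a proposition $s$, and a proposition $p_v$ for each of these states $v$. The edges of $M_k$ are:

- $(u_k^0,v,M_{k-1})$ with context $s\wedge p_v\wedge\bigwedge_{v'\in\mathcal U_k\setminus\{v\}}\neg p_{v'}$, for each $v\in\mathcal U_k$;
- $(u,u_k^A,M_\top)$ with context $\neg s\wedge p_u$, for each non-terminal $u\in\mathcal U_k$.

The edge $(u_1^0,u_1^A,M_\top)$ is listed twice and receives the disjunction of its two contexts. Distinct edges from a state have mutually exclusive contexts, so the HRM is deterministic. Each $M_k$ has height $k$.

There are $N$ tuples $(z_1,\dots,z_h)\in\mathcal U_1\times\dots\times\mathcal U_h$. By (2), the label $\{s,p_{z_1},\dots,p_{z_h}\}$ leads from $x_0$ to the agenda $\rho(z_1\cdots z_h)$. Different tuples give different agendas, because each RM has one accepting state and only the root has a rejecting one.

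Now continue with labels of the form $\{p_u\}$, where $u$ is non-terminal. Such a label deletes the first letter of the agenda if that letter is $u$, and otherwise does nothing. If the non-terminal letters of the agenda are $y_1,\dots,y_\ell$, then $\{p_{y_1}\},\dots,\{p_{y_\ell}\}$ is the unique shortest continuation of this form after which the trace is accepted or rejected (it is empty if $\ell=0$). The trace is then rejected exactly when the agenda ends in $\mathsf R$.

The outcomes of the continuations thus determine the agenda, and hence the tuple. Any equivalent flat HRM must therefore be in $N$ different states after these $N$ one-label traces. ∎
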